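\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{geometry}
\def\DE{{\mathrm{\scriptscriptstyle DE}}}
\def\IE{{\mathrm{\scriptscriptstyle IE}}}
\DeclareMathOperator{\prev}{prev}
\DeclareMathOperator{\haz}{haz}
\allowdisplaybreaks[4]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf Controlling the Prevalence Is Statistically Harder than Controlling the Hazard under Semi-Competing Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
With semi-competing risks, a treatment effect on death can be split into direct and indirect parts by holding fixed either the prevalence or the hazard of illness. The two decompositions use the same data and add up to the same total. We ask whether they are equally easy to estimate, and show that they are not. With $m$ units per arm and comparable illness hazards, the hazard decomposition is estimated at rate $m^{-1/2}$ however lethal the illness is. For the prevalence decomposition we find the exact order of the minimax risk in terms of a bound $B$ on the post-illness cumulative hazard and a bound $\Gamma$ on the post-illness hazard ratio. If $\Gamma>2$, the risk grows exponentially in $B$ and reaches $m^{-1/\Gamma}$ at $B=\log m$. Even under strict positivity it is of order $m^{-1/2}+B/(m\log m)$. The existing estimator is suboptimal for large $B$, and a reweighted Nelson--Aalen estimator attains the optimal rate. \par
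{\bf Keywords:} Causal inference; Illness--death model; Mediation; Minimax rate; Nelson--Aalen estimator.
\end{abstract}

\section{Introduction}

In semi-competing risks data, a non-terminal event can be observed only if it precedes a terminal event \citep{fine2001}. We call the two events illness and death. Mediation analysis asks how much of a treatment effect on death passes through illness. The answer depends on the cumulative incidence of death in a hypothetical world that takes its illness process from one arm and its death process from the other.

There are two formulas for this incidence. \citet{huang2021} combined the death hazards of one arm with the \emph{prevalence} of illness among the survivors of the other. \citet{deng2024} proposed to carry over the \emph{hazard} of illness instead, and named the two approaches Decomposition 1 and Decomposition 2. The second formula also identifies separable effects \citep{breum2024}. \citet{deng2024} presented the choice as one between cross-world assumptions. They derived root-$m$ limits for both estimators at a fixed law, treating the risk set of ill units as never empty, and they found in simulations that Decomposition 2 tends to have smaller standard errors. \citet{deng2024b} later favored the hazard version because it is easier to model and compute. To our knowledge, it has not been asked whether one decomposition requires more data than the other, whatever estimator is used.

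The question matters when illness is rapidly fatal. Many units may then pass through the ill state although few occupy it at any moment. Small risk sets are a familiar difficulty with truncated data \citep{woodroofe1985, lai1991}. The closest minimax results concern the average treatment effect with a confounder taking $d$ values. For that problem \citet{zeng2024} showed that the plug-in estimator has error of order $m^{-1/2}+d/m$ and proved the lower bound $m^{-1/2}+d/(m\log m)$, and \citet{tan2026} report a matching estimator. These results use polynomial approximation and moment matching, as developed by \citet{lepski1999}, \citet{jiao2015} and \citet{wu2019}. We borrow both ideas. An illness--death process, however, has no given strata, and its time periods are linked by the units who survive from one to the next.

In this article, we determine the minimax rates of both decompositions up to constant factors, with no smoothness assumption. The rate for Decomposition 2 is always $m^{-1/2}$. The rate for Decomposition 1 deteriorates with the lethality of the illness, and its behavior changes when the post-illness hazard ratio passes two. We also find the worst-case error of Huang's estimator and construct an optimal estimator that needs no partition of the time axis.

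\section{Framework and notations}

A trial has $m$ independent units in each arm $z\in\{0,1\}$, all healthy at time 0, and a time $t$ is fixed. Let $\lambda_*(s;z)$, $\lambda_0(s;z)$ and $\lambda_1(s;z)$ be the hazards of illness, of death without illness, and of death after illness. They are arbitrary nonnegative integrable functions on $[0,t]$, with integrals $\Lambda_j(s;z)$. Fix constants $A>1$ and $\Gamma>1$, and let $B\ge1$.

\begin{assumption}[Markovness and random censoring] \label{mar}
Each arm follows the Markov illness--death model with these hazards. Within each arm, the censoring time $C$ is independent of the event times, has no atoms in $[0,t]$, and satisfies $P(C>t)\ge 1/A$.
\end{assumption}

\begin{assumption}[Hazards before illness] \label{before}
$\Lambda_*(t;z)+\Lambda_0(t;z)\le A$ and $\lambda_*(\cdot;z)\le A\lambda_*(\cdot;1-z)$ for $z=0,1$.
\end{assumption}

\begin{assumption}[Hazards after illness] \label{after}
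$\Lambda_1(t;z)\le B$ for $z=0,1$, and $\lambda_1(\cdot;1)\le\Gamma\lambda_1(\cdot;0)$.
\end{assumption}

For a constant hazard, $\Lambda_1(t;z)$ is the length of follow-up divided by the mean survival after illness. Thus $B$ measures lethality. Let $p_0(s;z)$ and $p_1(s;z)$ be the probabilities of being alive at $s$ without and with illness, and put $w_j=p_j/(p_0+p_1)$. The prevalence is $w_1$. One of our results uses the following further condition.

\begin{assumption}[Strict positivity] \label{pos}
$\lambda_1(\cdot;z)\le\Gamma\lambda_1(\cdot;1-z)$ and $w_1(\cdot;z)\le\Gamma w_1(\cdot;1-z)$ for $z=0,1$.
\end{assumption}

Let $\mathcal P(B)$ be the class of laws satisfying Assumptions \ref{mar}--\ref{after}, and $\mathcal P^+(B)$ the subclass satisfying Assumption \ref{pos}. The two formulas for the counterfactual cumulative incidence in \citet{deng2024} are
\begin{align}
F_{\prev}(t;z_1,z_2)&=1-\exp\Big\{-\sum_{j=0,1}\int_0^t w_j(s;z_1)\,d\Lambda_j(s;z_2)\Big\}, \label{fprev}\\
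F_{\haz}(t;z_1,z_2)&=\int_0^t e^{-\Lambda_*(s^-;z_1)-\Lambda_0(s^-;z_2)}\Big[d\Lambda_0(s;z_2) \notag\\
&\hspace{28mm}+\big\{1-e^{-\Lambda_1(t;z_2)+\Lambda_1(s;z_2)}\big\}\,d\Lambda_*(s;z_1)\Big]. \label{fhaz}
\end{align}
Both equal the incidence of death in arm $z$ when $z_1=z_2=z$. By a \emph{target} of a decomposition we mean any one of
\[
F(t;0,1),\qquad \Delta_{\DE}(t)=F(t;0,1)-F(t;0,0),\qquad \Delta_{\IE}(t)=F(t;1,1)-F(t;0,1).
\]
The minimax risk of a target $\vartheta$ over a class $\mathcal P$ is
\[
\mathcal R(\vartheta,\mathcal P)=\inf_{\widehat\vartheta}\,\sup_{P\in\mathcal P}E_P|\widehat\vartheta-\vartheta(P)|.
\]
The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $A$ and $\Gamma$, and $m$ is assumed to exceed such a constant. They never depend on $B$.

\begin{remark}
We study \eqref{fprev} and \eqref{fhaz} as functionals of the observed-data law. The cross-world assumptions that give them a causal meaning play no part, and we do not use them to restrict the classes of laws.
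\end{remark}

\section{Estimation of natural direct and indirect effects}

\subsection{Plug-in estimators and empty risk sets}

Let $\overline N_j(s;z)$ count the observed transitions of type $j\in\{*,0,1\}$ in arm $z$, and let $\overline Y_j(s;z)$ be the number at risk just before $s$. Put $d\widehat\Lambda_j=d\overline N_j/\overline Y_j$ and $\widehat w_j=\overline Y_j/(\overline Y_0+\overline Y_1)$, with $0/0=0$. Substituting these in \eqref{fprev} and \eqref{fhaz} gives the \emph{plug-in estimators} of \citet{huang2021} and \citet{deng2024}.

The increment $d\widehat\Lambda_1(s;1)$ vanishes whenever no treated unit is ill and under observation. Since $\overline Y_1(s;1)$ is binomial, say with parameters $m$ and $y(s)$, this has probability $\{1-y(s)\}^m$. The arms are independent and $E\widehat w_j\le w_j$, so Jensen's inequality gives
\begin{equation} \label{bias}
\frac{F_{\prev}(t;0,1)-E\widehat F_{\prev}(t;0,1)}{1-F_{\prev}(t;0,1)}\ \ge\ \int_0^t w_1(s;0)\{1-y(s)\}^m\,d\Lambda_1(s;1).
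\end{equation}

Part of this loss can be recovered by reweighting the deaths that occur in small risk sets. For an integer $1\le K\le m/4$, let $T_K$ be the Chebyshev polynomial of degree $K$, put $m_K=\lfloor m/(4K)\rfloor$, and define
\[
P_K(x)=x^{2K}\Big\{\frac{1-T_K(x)}{K^2(1-x)}\Big\}^2=\sum_d \alpha_dx^d,
\qquad
Q_K(k)=\sum_d\alpha_d\binom{m-dm_K}{k}\Big/\binom mk .
\]
In the plug-in estimator of $F_{\prev}(t;0,1)$, replace $d\widehat\Lambda_1(s;1)$ by
\[
\frac{1-Q_K\{\overline Y_1(s;1)\}}{\overline Y_1(s;1)}\,d\overline N_1(s;1),
\]
and replace a negative result by zero. The estimators of $F(t;z,z)$ are unchanged. We call this the \emph{reweighted estimator}.

\subsection{Decomposition 1: Rates when the prevalence is controlled}

Put $\beta=1/\Gamma$ and
\[
v(b)=\Big\{\frac1m\int_0^b e^{(1-2\beta)u}\,du\Big\}^{1/2},\qquad
\phi(x)=\Big\{\frac{x}{\log(e/x)}\Big\}^{\beta},\qquad
L=\log\frac{eB}{\log m},
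\]
with $\phi(x)=1$ for $x>1$.

\begin{theorem} \label{thm1}
For each target $\vartheta$ of Decomposition 1,
\[
\mathcal R\{\vartheta,\mathcal P(B)\}\asymp
\begin{cases}
v(B), & 1\le B\le\log m,\\[1mm]
v(\log m)+\phi\Big(\dfrac{B}{mL}\Big), & \log m\le B\le m\log m.
\end{cases}
\]
The first rate is attained by the plug-in estimator, and the second by the reweighted estimator with $K=\lceil\beta L/8\rceil$. In the second range, the worst-case risk of the plug-in estimator is of exact order $v(\log m)+\phi(B/m)$.
\end{theorem}

Uniformly consistent estimation is therefore possible if and only if $B=o(m\log m)$. The rate $m^{-1/2}$ is lost much earlier. If $\Gamma<2$, it holds if and only if $B=O\{m^{1-\Gamma/2}(\log m)^2\}$. If $\Gamma\ge2$, it holds if and only if $B$ is bounded. In the range $B\le\log m$, the risk is of order $(B/m)^{1/2}$ when $\Gamma=2$ and of order $m^{-1/2}e^{(1/2-1/\Gamma)B}$ when $\Gamma>2$.

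An example explains the exponent. Suppose that illness occurs early, and that the ill then die at rate 1 under treatment and at rate $1/\Gamma$ under control. The treated arm runs out of ill units after a time of about $\log m$. The control prevalence is then still of order $m^{-1/\Gamma}$, and \eqref{fprev} multiplies it by a hazard that can no longer be observed. Assumption \ref{pos} excludes this example, but it does not restore the parametric rate.

\begin{theorem} \label{thm2}
For each target $\vartheta$ of Decomposition 1 and $1\le B\le m\log m$,
\[
\mathcal R\{\vartheta,\mathcal P^+(B)\}\asymp \frac1{m^{1/2}}+\frac{B}{m\log m}.
\]
The worst-case risk of the plug-in estimator is of exact order $m^{-1/2}+\min(B/m,1)$. The reweighted estimator with $K=\lceil\beta L/8\rceil$ attains the minimax rate when $B\ge m^{1/2}$.
\end{theorem}

Both theorems are proved in Appendix A. In the laws that produce the terms $\phi\{B/(mL)\}$ and $B/(m\log m)$, the arms have the same illness hazard, and the total effect and both effects of Decomposition 2 are exactly zero at $t$.

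\subsection{Decomposition 2: Rates when the hazard is controlled}

\begin{theorem} \label{thm3}
Under Assumptions \ref{mar} and \ref{before} alone, the plug-in estimator satisfies
\[
E\big|\widehat F_{\haz}(t;z_1,z_2)-F_{\haz}(t;z_1,z_2)\big|\le C_A\,m^{-1/2}
\]
for all $z_1,z_2$, where $C_A$ depends only on $A$. Each target of Decomposition 2 has minimax risk of order $m^{-1/2}$ over $\mathcal P(B)$ and over $\mathcal P^+(B)$, for every $B\ge1$.
\end{theorem}

The proof is in Appendix B. The bound holds even if the risk set of ill units is empty most of the time. The reason is that an error in the hazard at time $s$ reaches \eqref{fhaz} only through ill units who would have survived until $t$. It is therefore discounted by $e^{-\Lambda_1(t;z_2)+\Lambda_1(s;z_2)}$, which has integral at most one against $d\Lambda_1(s;z_2)$. Formula \eqref{fprev} has no such discount, so errors accumulate over the whole follow-up.

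\section{Discussion}

The choice between prevalence and hazard affects how much can be learned from a trial. Overlap of the illness hazards is enough to estimate Decomposition 2 at the parametric rate. For Decomposition 1 it is not enough, even together with overlap of the prevalences and of the post-illness hazards. The same conclusions hold for the effects based on $F(t;1,0)$ after exchanging the arms. In that case the critical treatments are those that at least halve the post-illness hazard.

There is a simple check for users of Decomposition 1. Count the control deaths after illness that occur while the treated arm has no ill unit at risk, and divide by $m$. On $\mathcal P(B)$, the mean of this statistic bounds the integral in \eqref{bias} up to a constant factor. A value that is large relative to the standard error signals that empty risk sets may matter.

Our results concern worst-case orders of magnitude. The degree $K$ grows slowly, and we make no claim about the gain from reweighting at a particular sample size. A model such as proportional hazards may allow faster rates by extrapolating into periods with empty risk sets. Confidence intervals that are valid uniformly in $B$ remain to be studied.

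\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
\section*{Appendix}
\end{center}

We use four standard facts.
\begin{itemize}
\item[(F1)] If $Y$ is binomial$(m,y)$, then $E[I\{Y>0\}/Y]\le\min\{1,2/(my)\}$. Consider a transition with bounded cumulative hazard whose at-risk probability is bounded away from zero on $[0,t]$. The martingale representation of the Nelson--Aalen estimator \citep{abgk} and Doob's inequality then give $E\sup_{s\le t}|\int_0^s f\,d(\widehat\Lambda-\Lambda)|\lesssim m^{-1/2}$ for deterministic $|f|\le1$.
\item[(F2)] The uniform error $\zeta$ of an empirical distribution or subdistribution function of $m$ observations satisfies $E\zeta^2\le1/m$ \citep{massart1990}.
\item[(F3)] If $X$ is a function of independent variables and $X_i$ is any function of all but the $i$th, then $\operatorname{var}X\le\sum_iE(X-X_i)^2$. This is the Efron--Stein inequality \citep{blm}.
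\item[(F4)] If two laws of the full sample have bounded Kullback--Leibler divergence, the minimax risk is at least a constant times the difference between their targets \citep{tsybakov}.
\end{itemize}

\section{Proof of Theorems 1 and 2}

\subsection{Reduction to the counterfactual cumulative incidence} \label{reduce}

In all lower bounds we take $\lambda_0=0$ and no censoring. Let a unit in arm $z$ fall ill with probability $a_z$, at a uniform time in $[0,t/2]$. Let $\lambda_1(\cdot;z)$ be zero on $[0,t/2]$ and constant afterwards, with integral $b_z$. For parameters near $a_z=b_z=1/2$, this regular parametric family lies in $\mathcal P^+(1)$, and
\[
F_{\prev}(t;z_1,z_2)=1-\{1-a_{z_1}(1-e^{-b_{z_1}})\}^{b_{z_2}/b_{z_1}},\qquad
F_{\haz}(t;z_1,z_2)=a_{z_1}(1-e^{-b_{z_2}}).
\]
In both decompositions, $F(t;0,1)$ and $\Delta_{\DE}(t)$ have a nonzero derivative in $b_1$, and $\Delta_{\IE}(t)$ has a nonzero derivative in $a_1$. By (F4), every target has minimax risk $\gtrsim m^{-1/2}$.

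The estimator $\widehat F_{\prev}(t;z,z)$ is a Lipschitz function of the all-cause Nelson--Aalen estimator. The all-cause cumulative hazard is at most $A$ and the at-risk probability is at least $e^{-A}/A$, so its risk is $\lesssim m^{-1/2}$ by (F1). The three targets of Decomposition 1 therefore have minimax risks of the same order, and the same holds for the worst-case risks of our estimators. It remains to treat $F=F_{\prev}(t;0,1)=1-e^{-\psi}$.

\subsection{Comparison of the two arms}

Write $\Lambda=\Lambda_1(\cdot;1)$, $p=p_1(\cdot;1)$, $q=p_1(\cdot;0)$ and $w=w_1(\cdot;0)$. Then $w\asymp q$ and $p/A\le y\le p$. Integrals against $d\Lambda$ are over $[0,t]$.

\begin{lemma} \label{compare}
The following hold on $\mathcal P(B)$.
\begin{itemize}
\item[(a)] $q\lesssim p^\beta$ and $\int q\,d\Lambda\lesssim1$.
\item[(b)] $\int q\min\{1,(\delta/p)^2\}\,d\Lambda\lesssim\phi(\delta B)$ for all $\delta>0$.
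\item[(c)] $\int q^2\min\{1,(mp)^{-1}\}\,d\Lambda\lesssim v(B\wedge\log m)^2$.
\item[(d)] $\int q\min\{1,(mp)^{-1}\}\,d\Lambda\lesssim v(B)$ if $B\le\log m$.
\end{itemize}
On $\mathcal P^+(B)$, (a)--(c) hold with $\beta$, $\phi(x)$ and $v$ replaced by $1$, $\min(x,1)$ and $m^{-1/2}$.
\end{lemma}

\begin{proof}
Change variables to $\tau=\Lambda(s)\le B$. Let $\nu$ be the image of $p_0(s;1)\,d\Lambda_*(s;1)$, a measure of mass at most one. By Assumptions \ref{before} and \ref{after}, for almost every $\tau$,
\[
p(\tau)=\int_{[0,\tau]}e^{-(\tau-u)}\nu(du),\qquad
q(\tau)\lesssim\bar q(\tau):=\int_{[0,\tau]}e^{-\beta(\tau-u)}\nu(du).
\]
We use this right-continuous version of $p$, and call $\tau-u$ the lag. Part (a) follows from H\"older's inequality and Fubini's theorem.

For (b), put $\mathcal U=\{\tau:p(\tau)\le\delta\}$ and $x=\delta B$. We first show that $\int_{\mathcal U}\bar q\,d\tau\lesssim\phi(x)$. Since $\int\bar q\,d\tau\le\Gamma$, we may assume $x\le1/e$. Define $\ell$ by $e^{-\ell}=x/\log(e/x)$, so that $\phi(x)=e^{-\beta\ell}$ and $x\le2\ell e^{-\ell}$. Lags above $\ell$ contribute at most $\Gamma e^{-\beta\ell}$. Lags up to $\ell/2$ contribute at most $xe^{(1-\beta)\ell/2}\lesssim e^{-\beta\ell}$.

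The remaining lags occur only if $B>\ell/2$. Cover $[0,B]$ by at most $4B/\ell$ blocks of length $\ell/2$. In a block that meets $\mathcal U$, let $\tau_0$ be the infimum of the intersection, so that $p(\tau_0)\le\delta$. If $\tau$ is in the intersection and $\ell/2<\tau-u\le\ell$, then $u\le\tau_0$ and
\[
e^{-\beta(\tau-u)}\le e^{-\beta(\tau-\tau_0)}\,e^{(1-\beta)\ell}\,e^{-(\tau_0-u)}.
\]
The block thus contributes at most $\Gamma\delta e^{(1-\beta)\ell}$. All blocks together contribute at most $4\Gamma xe^{(1-\beta)\ell}/\ell\le8\Gamma e^{-\beta\ell}$, as required. Part (b) follows by summing over the sets $\{p\le2^j\delta\}$ with weights $4^{1-j}$, because
\begin{equation} \label{double}
\phi(kx)\le k\log(ek)\,\phi(x),\qquad k\ge1.
\end{equation}

For (c), put $b=B\wedge\log m$. Integrating over $[b-1,b]$ shows that
\begin{equation} \label{vlow}
mv(b)^2\ge e^{(1-2\beta)b-1}.
\end{equation}
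Split $\bar q=q_1+q_2$ according to whether the lag is at most $b$ or larger. By the Cauchy--Schwarz inequality, $q_1(\tau)^2\le p(\tau)\int_{[\tau-b,\tau]}e^{(1-2\beta)(\tau-u)}\nu(du)$. Hence $\int q_1^2/(mp)\,d\tau\le v(b)^2$. The function $q_2$ vanishes unless $b=\log m$, and then $\int q_2^2\,d\tau\le\Gamma m^{-2\beta}\lesssim v(b)^2$ by \eqref{vlow}.

For (d), we have $\bar q\le e^{(1-\beta)\tau}p$. The integral is therefore $\lesssim e^{(1-\beta)B}/m\le m^{-1/2}e^{(1/2-\beta)B}\lesssim v(B)$. The last assertion follows from (a) and the bound $q\lesssim p$ on $\mathcal P^+(B)$.
\end{proof}

\subsection{Upper bounds}

Write $Y=\overline Y_1(\cdot;1)$ and $dM=d\overline N_1(\cdot;1)-Y\,d\Lambda$. Both estimators give a death the weight $g(Y)=\{1-Q(Y)\}/Y$, with $g(0)=0$, for a function $Q$ such that
\begin{equation} \label{Q}
Q(0)=1,\qquad |Q(k)|\le D(3/4)^k,\qquad 0\le\bar Q(s):=EQ\{Y(s)\}\lesssim\min\{1,(mKp)^{-2}\}.
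\end{equation}
For the plug-in estimator, $Q(k)=I\{k=0\}$ and $K=D=1$.

We verify \eqref{Q} for $Q_K$ with $D=16^K$. First, $Q_K(0)=P_K(1)=1$. The absolute coefficients of $T_K$ sum to at most $3^K$, so $\sum|\alpha_d|\le(1+3^K)^2\le16^K$. Only degrees $2K\le d\le4K$ occur, and $m_K\ge m/(8K)$. Hence $\binom{m-dm_K}k/\binom mk\le(3/4)^k$. This ratio is the conditional probability, given $Y=k$, that none of $dm_K$ specified units is at risk. It follows that $\bar Q=P_K(x)$ with $x=(1-y)^{m_K}$. On $[0,1]$ we have $0\le1-T_K(x)\le\min\{2,K^2(1-x)\}$. Thus $0\le\bar Q\le1$ and
\[
\bar Q\le\frac4{K^4}\Big(\frac x{1-x}\Big)^2\le\frac{4}{(K^2m_Ky)^2}\le\frac{256}{(mKy)^2}.
\]

The error of the estimator of $F$ is at most $1\wedge|\widehat\psi-\psi|$. We may therefore work on the event $\mathcal E=\{\overline Y_0(t;0)\ge me^{-A}/(2A)\}$, whose complement has exponentially small probability. The term $j=0$ of $\psi$ is estimated with mean error $\lesssim m^{-1/2}$, by (F1) conditionally on arm 0 and the bound $E|\widehat w_0-w_0|\lesssim m^{-1/2}$. With $\widehat w=\widehat w_1(\cdot;0)$, the error in the term $j=1$ is
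\[
\underbrace{\int\widehat w\,g(Y)\,dM}_{I_1}-\underbrace{\int\widehat w\{Q(Y)-\bar Q\}\,d\Lambda}_{I_2}+\underbrace{\int(\widehat w-w)\,d\Lambda}_{I_3}-\underbrace{\int\widehat w\,\bar Q\,d\Lambda}_{I_4}.
\]
On $\mathcal E$ we have $\widehat w\lesssim\overline Y_1(\cdot;0)/m$. Hence $E(\widehat w;\mathcal E)\lesssim q$ and $E(\widehat w^2;\mathcal E)\lesssim q^2+q/m$. Lemma \ref{compare} gives $E(|I_4|;\mathcal E)\lesssim\phi\{B/(mK)\}$, and also $E(|I_4|;\mathcal E)\lesssim v(B)$ when $B\le\log m$.

For $I_3$, let $Y_i(s)$ indicate that unit $i$ is ill and at risk. For a control unit, $\xi_i=\int Y_i\,d\Lambda\le\Gamma\int Y_i\,d\Lambda_1(\cdot;0)$ is stochastically bounded by $\Gamma$ times a standard exponential variable. Let $\widetilde w$ be $\widehat w$ with its denominator replaced by its expectation. Then $\int(\widetilde w-w)\,d\Lambda$ is an average of $m$ independent centered variables with bounded variance. On $\mathcal E$, we also have $\int|\widehat w-\widetilde w|\,d\Lambda\lesssim\zeta\,m^{-1}\sum\xi_i$, where $\zeta$ is the uniform error of the proportion of control units alive and under observation. By (F2), $E(|I_3|;\mathcal E)\lesssim m^{-1/2}$.

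For $I_1$ and $I_2$, condition on arm 0. By the martingale isometry, (F1) and \eqref{Q}, the second moment of $I_1$ is
\[
\int\widehat w^2E\{Yg(Y)^2\}\,d\Lambda\lesssim\int\widehat w^2\big[\min\{1,(mp)^{-1}\}+D^2e^{-mp/(8A)}\big]d\Lambda .
\]
For a treated unit and $s<s'$, put $u=\Lambda(s')-\Lambda(s)$. Since $p(s)e^{-u}\le p(s')$,
\[
E\{Y_i(s)Y_i(s')\}\le p(s)e^{-u}\le\{p(s)p(s')\}^{1/2}e^{-u/2}.
\]
Using $2ab\le a^2+b^2$, we obtain $E(\int fY_i\,d\Lambda)^2\le4\int f^2p\,d\Lambda$ for deterministic $f\ge0$. Deleting unit $i$ changes $Q(Y)$ by at most $2D(3/4)^{Y-Y_i}Y_i$, and $Y-Y_i$ is independent of unit $i$. By (F3), the second moment of $I_2$ is at most $16D^2\int\widehat w^2\,mp\,e^{-mp/(8A)}\,d\Lambda$. Therefore
\begin{equation} \label{var}
E(I_1^2+I_2^2;\mathcal E)\lesssim\int\Big(q^2+\frac qm\Big)\big[\min\{1,(mp)^{-1}\}+D^2(1+mp)e^{-mp/(8A)}\big]d\Lambda .
\end{equation}

The first term in brackets contributes $\lesssim v(B\wedge\log m)^2$ by Lemma \ref{compare}(a) and (c). When $D=1$ it dominates the second term, which proves the upper bounds for the plug-in estimator on $\mathcal P(B)$.

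For the reweighted estimator, use $q+1/m\lesssim m^{-\beta}\{1+(mp)^\beta\}$ and put $x=B/(mK)$. By Lemma \ref{compare}(b) and \eqref{double}, the second term in \eqref{var} contributes
\[
\lesssim D^2m^{-\beta}\phi(B/m)\lesssim256^KK^2m^{-\beta}\phi(x).
\]
Since $x\gtrsim1/m$ and $e^L=eB/\log m\le em$, we have $\phi(x)\gtrsim\{e^L/(mK)\}^\beta$. Also $256^KK^3\lesssim e^{\beta L}$ for $K=\lceil\beta L/8\rceil$. The contribution is thus $\lesssim\phi(x)^2$, which gives the upper bound in Theorem \ref{thm1}.

On $\mathcal P^+(B)$, the same argument applies with the same $K$ and the replacements in Lemma \ref{compare}. It gives $m^{-1/2}+\min(B/m,1)$ for the plug-in estimator and $m^{-1/2}+B/(mL)$ for the reweighted one. The first is $\lesssim m^{-1/2}$ when $B\le m^{1/2}$, and $L\asymp\log m$ when $B\ge m^{1/2}$. This proves the upper bounds in Theorem \ref{thm2}.

\subsection{Lower bound for a moderate cumulative hazard} \label{moderate}

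Let $1\le B\le\log m$. In both arms, let illness occur with probability $1/2$, uniformly in $[0,t/2]$, with no deaths in that period. Parametrize $(t/2,t]$ by $u\in(0,B]$. On this scale, let the post-illness hazard be $\beta$ in arm 0 and $1-\xi h(u)$ in arm 1, where
\[
h(u)=\frac{e^{(1-\beta)u}}{mv(B)},\qquad\xi\in\{0,1/4\}.
\]
By \eqref{vlow}, $h\le(e^{B+1}/m)^{1/2}<2$, so both laws are in $\mathcal P(B)$. Their Kullback--Leibler divergence is
\[
\frac m2\int_0^Be^{-u}\{-\log(1-h/4)-h/4\}\,du\le\frac m{32}\int_0^Be^{-u}h^2\,du=\frac1{32}.
\]
Since $w(u)\ge e^{-\beta u}/2$, the two values of $\psi$ differ by at least $\frac18\int_0^Be^{-\beta u}h\,du=v(B)/8$. Both are $\lesssim1$ by Lemma \ref{compare}(a). Now (F4) gives the lower bound $v(B)$. The classes increase with $B$, so $v(\log m)$ is a lower bound for all larger $B$.

\subsection{A family of Markov laws} \label{family}

For larger $B$ we hide a perturbation of the hazard in each of many time cells. Emptying the ill state between cells would require an infinite cumulative hazard. We therefore allow survivors, and choose a family whose unnormalized law is affine in the parameter of each cell.

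Rescale $[0,t]$ to consist of $n$ cells, each with five phases of unit length. Fix $\epsilon>0$, $0<\rho\le1/4$ and $\gamma,\eta\in(0,1)$, with $n\epsilon\le1/2$. The parameters are $c\in[1,\infty)^n$ and $\theta\in[-1,1]^n$. A unit either has no event, with weight 1, or is of type $(i,j)$, with weight
\[
\mu_{ij}=\epsilon\prod_{l=i}^{j-1}(\rho c_l),\qquad 1\le i\le n,\quad i\le j\le n+1.
\]
Probabilities are weights divided by $1+\mu$, where $\mu=\sum\mu_{ij}$. They are the same in both arms.

A unit of type $(i,j)$ falls ill at a uniform time in phase 1 of cell $i$. It has a scheduled death in cell $j$, or none if $j=n+1$. Within that cell, the scheduled time has survival function $G_z$ in arm $z$. In phase 1, $G_0=G_1=1$. In phase 2, let $J$ decrease linearly from 1 to $\rho/(1+\rho)$, and put
\[
G_1=(1+\rho)J-\rho,\qquad G_0=(1+\rho)J^\gamma-\rho .
\]
At the end of phase 2, $G_1=0$ and $G_0=\rho':=\rho^\gamma(1+\rho)^{1-\gamma}-\rho\asymp\rho^\gamma$. The function $G_0$ is constant in phases 3 and 4 and decreases linearly to zero in phase 5.

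Ill units are also subject to an independent background hazard. It is 0 in phases 1 and 2. It is 1 in phases 3--5, except that in cell $k$ of arm 1 it is $1+\eta\theta_k$ in phase 3 and $1-\eta\theta_k$ in phase 4. Its integral over a cell is 3 in both arms, so $F(t;0,0)=F(t;1,1)$.

Define
\[
W_k=\sum_{j=k}^{n+1}\prod_{l=k}^{j-1}(\rho c_l),\qquad
V_k=\sum_{i=1}^k\prod_{l=i}^{k-1}(e^{-3}\rho c_l),\qquad
o_k=\rho c_kW_{k+1}\ge\rho .
\]
For every $i\le k$, the odds of $j>k$ against $j=k$ are $o_k$. Hence the process is Markov, and in cell $k$
\[
\lambda_1(\cdot;z)=\frac{|G_z'|}{o_k+G_z}+\text{background hazard}.
\]
The cumulative hazard of a cell is at most $\ell:=3+\log(1+1/\rho)$. After phase 1, the weight of the units who are ill and alive is $\epsilon V_k(o_k+G_z)$ times the background survival probability within the cell.

Put $b_k=(o_k-\rho)/(1+\rho)\ge0$. In phase 2,
\[
\frac{\lambda_1(\cdot;0)}{\lambda_1(\cdot;1)}=\frac{\gamma(b_k+J)}{b_kJ^{1-\gamma}+J}\in[\gamma,\ J^{\gamma-1}].
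\]
In phases 3 and 4 the ratio is $1/(1\pm\eta\theta_k)$, and in phase 5 it lies in $[1,1+\rho'/\rho]$. The prevalence ratio lies in $[e^{-\eta},e^\eta(1+1/\rho)^{1-\gamma}]$. Finally, $\Lambda_*(t;z)=\log(1+\mu)$. So whenever $n\ell\le B$ and $\mu\le1$:
\begin{itemize}
\item the law is in $\mathcal P(B)$ if $\gamma=\beta$ and $1+\eta\le\Gamma$;
\item the law is in $\mathcal P^+(B)$ if $\rho=1/4$ and $1-\gamma$ and $\eta$ are small enough in terms of $\Gamma$.
\end{itemize}
We fix $\gamma$ and $\eta$ accordingly. Let $x_k=\epsilon V_k(o_k+\rho')$ be the weight of the ill control units alive at the start of phase 3.

\begin{lemma} \label{expand}
There is a number $F^\circ$ not depending on $(c,\theta)$ such that
\begin{align}
\Big|F(c,\theta)-F(c,0)-\eta(1-e^{-1})^2\sum_k\theta_kx_k\Big|&\lesssim\mu\sum_kx_k, \label{linear}\\
|F(c,\theta)-F^\circ|&\lesssim\sum_k\{\epsilon(V_k-1)+\epsilon o_k^\gamma+x_k\}+n\epsilon(\mu-n\epsilon). \label{center}
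\end{align}
\end{lemma}

\begin{proof}
The weight $S(s)$ of the living control units lies in $[1,1+\mu]$. At time $u\in[0,2]$ after the start of phase 3, we have $w=x_ke^{-u}/S$. The functional $\psi$ is affine in $\theta$, and the coefficient of $\theta_k$ is $\eta(\int_0^1w\,du-\int_1^2w\,du)$. This differs from $\eta(1-e^{-1})^2x_k$ by at most $\mu x_k$. Moreover, $0\le\psi\le\Gamma\int w\,d\Lambda_1(\cdot;0)\le\Gamma\log(1+\mu)$. The mean value theorem gives \eqref{linear}.

Phases 3--5 of cell $k$ contribute $\lesssim x_k$ to $\psi$. Phase 2 contributes
\[
\epsilon(1+\rho)V_k\int\frac{b_k+J^\gamma}{b_k+J}\,\frac{|dJ|}{S}.
\]
Let $S^\circ\ge1$ be the part of $S$ due to event-free units and types $(i,i)$. It is free of $(c,\theta)$, and $0\le S-S^\circ\le\mu-n\epsilon$. Define $\psi^\circ$ by summing the last display over $k$ with $(V_k,b_k,S)$ replaced by $(1,0,S^\circ)$, and put $F^\circ=1-e^{-\psi^\circ}$. Then \eqref{center} follows from $\int_0^1J^{\gamma-1}dJ=1/\gamma$ and
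\[
0\le J^{\gamma-1}-\frac{b_k+J^\gamma}{b_k+J}\le\frac{b_kJ^{\gamma-1}}{b_k+J},\qquad
\int_0^\infty\frac{b_kJ^{\gamma-1}}{b_k+J}\,dJ\lesssim b_k^\gamma\le o_k^\gamma .\qedhere
\]
\end{proof}

\subsection{Two priors}

In the rest of this appendix $K\ge3$ is a new integer. Let $\mathcal C=\{1,4,\dots,K^2\}\cup\{2,3,5,6\}$. For $a\in\mathcal C$, let $\omega(a)=\prod_{a'\in\mathcal C\setminus\{a\}}a'/(a'-a)$ be the Lagrange weight for extrapolation to zero. Then
\begin{equation} \label{moments}
\sum_a\omega(a)=1,\qquad\sum_a\omega(a)a^d=0\quad(1\le d\le K).
\end{equation}
Moreover, $|\omega(a)|\le C_0a^{-4}$ for an absolute constant $C_0$. Indeed, for $a=j^2$ the other squares contribute a factor of modulus $2(K!)^2/\{(K-j)!(K+j)!\}\le2$, and each of the four non-squares contributes $O(1/a)$. For a non-square $a$, the product $\prod_{j\le K}|1-a/j^2|^{-1}$ is bounded in $K$.

Under the first prior $\Pi$, all $c_k$ and $\theta_k$ are independent. Each $\theta_k$ is uniform on $\{-1,1\}$. Each $c_k$ has law $\pi$ on $\mathcal C$, where $\pi(a)=a^{-3}/4$ for $a\ne1$ and the remaining mass is at 1. Put $r_k=\lceil\log_2c_k\rceil$, $a_0=1/(16C_0)$ and $\sigma=a_0\omega/\pi$. Direct summation gives
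\[
Ec_k^2\le2,\qquad Er_k\le1/4,\qquad|\sigma(c_k)|\le1/(4c_k)\le2^{-r_k-1}.
\]
By independence and the triangle inequality in $L^2(\Pi)$,
\begin{equation} \label{norms}
\|V_k-1\|_2,\ \|W_k-1\|_2,\ \|o_k\|_2\le4\rho,\qquad\|\mu-n\epsilon\|_2\le4n\epsilon\rho,\qquad\|x_k\|_2\lesssim\epsilon\rho^\gamma .
\end{equation}

The second prior correlates $\theta_k$ with $\sigma(c_k)$. A large $c_j$ in a nearby cell fills the risk set of cell $k$ and would reveal this correlation, so such cells must be left out. For $k\le l$, call $k$ \emph{active at stage $l$} if
\[
r_j+\dots+r_{k-1}<k-j\quad(1\le j<k),\qquad r_{k+1}+\dots+r_j<j-k\quad(k<j\le l).
\]
Let $\mathcal A_l$ be the set of these $k$, and let $\chi_k=I\{k\in\mathcal A_n\}$. This indicator does not depend on $c_k$. Averages of independent copies of $r_1$ form a reverse martingale, so the maximal inequality gives $E\chi_k\ge1-2Er_1\ge1/2$. If $\chi_k=1$, the product of the $d$ nearest $c_j$ on either side of $k$ is at most $2^d$. Since $\rho\le1/4$, it follows that
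\begin{equation} \label{cover}
\sum_{i\le k<j}\mu_{ij}\le4\epsilon\rho\,c_k\quad\text{when }\chi_k=1 .
\end{equation}
Define recursively
\[
f_0=1,\qquad f_l=1+\sum_{k\in\mathcal A_l}\theta_k\,\sigma(c_k)\,f_{k-1}.
\]
The function $f_l$ depends only on the parameters of the first $l$ cells, and its average over $\theta$ is 1.

\begin{lemma} \label{positive}
$f_l>0$ for all $l\le n$.
\end{lemma}

\begin{proof}
Put $Z_j=\sum_{i\le j}(r_i-1)$. The second condition for activity says that $Z_j<Z_k$ for $k<j\le l$. Consequently, if $k\in\mathcal A_l$ then $\mathcal A_l\cap[1,k]=\mathcal A_k$. In particular, $\mathcal A_l\setminus\{l\}$ is an initial segment of $\mathcal A_{l-1}$. The elements $k$ removed at stage $l$ have distinct integer values $Z_k\in[Z_{l-1},Z_l]$, so there are at most $r_l$ of them.

Write $\mathcal A_l=\{k_1<\dots<k_d\}$ and $k_0=0$. By the preceding paragraph, $f_{k_0},\dots,f_{k_d}$ are the partial sums in the definition of $f_l$, and $f_l=f_{k_d}$. We show by induction on $l$ that the ratio of each partial sum to the previous one lies in $[1/2,3/2]$. A new ratio appears only if $l\in\mathcal A_l$. In that case put $k=k_{d-1}$. The induction hypothesis and the bound on removals give $0<f_{l-1}\le(3/2)^{r_l}f_k$. Therefore $|f_l-f_k|=|\sigma(c_l)|f_{l-1}\le f_k/2$.
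\end{proof}

Thus $d\Pi'=f_n\,d\Pi$ is a probability measure, and $c$ has the same law under $\Pi$ and $\Pi'$. Write $E$ and $E'$ for the two expectations, and put $\Delta=n\epsilon\rho^\gamma$. The average of $\theta_kf_n$ over $\theta$ is $\sigma(c_k)\chi_k$. Since $V_k$, $W_{k+1}$ and $\chi_k$ are free of $c_k$, \eqref{moments} gives
\[
E'(\theta_kx_k)=E\{\sigma(c_k)\chi_k\,\epsilon V_k(\rho c_kW_{k+1}+\rho')\}=a_0\epsilon\rho'E(\chi_kV_k)\ge a_0\epsilon\rho'/2,
\]
whereas $E(\theta_kx_k)=0$. By \eqref{norms}, the right side of \eqref{linear} has mean $\lesssim n\epsilon\Delta$, and the right side of \eqref{center} has $L^2$ norm $\lesssim\Delta$. Hence, if $n\epsilon$ is below a small constant,
\begin{equation} \label{separate}
E'F-EF\gtrsim\Delta,\qquad E(F-F^\circ)^2+E'(F-F^\circ)^2\lesssim\Delta^2 .
\end{equation}
The constants do not depend on $K$, $n$, $\epsilon$ or $\rho$.

Now let the two arms have independent Poisson sample sizes with mean $2m(1+\mu)$. The observed histories form a Poisson process whose intensity is $2m$ times the unnormalized law in each arm. Let $\mathbb P_{c,\theta}$ be its law, and let $\mathbb P$ and $\mathbb P'$ be the mixtures over $\Pi$ and $\Pi'$.

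\begin{lemma} \label{tv}
If $m\epsilon\rho K\le1/300$, then $\|\mathbb P'-\mathbb P\|\lesssim n3^{-K}$ in total variation norm.
\end{lemma}

\begin{proof}
We have $\mathbb P'-\mathbb P=\sum_kE\{\chi_kf_{k-1}\,\theta_k\sigma(c_k)\,\mathbb P_{c,\theta}\}$. The factor $\chi_kf_{k-1}$ is free of $(c_k,\theta_k)$. By Lemma \ref{positive}, it is nonnegative with mean at most one. It therefore suffices to fix all other parameters, with $\chi_k=1$, and to bound the average of $\theta_k\sigma(c_k)\mathbb P_{c,\theta}$ over $(c_k,\theta_k)$.

Only the types with $i\le k<j$ have weights involving $c_k$. Only their histories involve $\theta_k$, because treated units of type $(i,k)$ are dead before phase 3 of cell $k$. The data are thus the superposition of a process free of $(c_k,\theta_k)$ and an independent Poisson process. The latter has a Poisson$(c_kh)$ number of points, where $h$ is free of $(c_k,\theta_k)$ and $h\le16m\epsilon\rho$ by \eqref{cover}. Let $\mathbb N_{\theta_k}$ be the law of a single point, which is free of $c_k$. The law of this Poisson process is
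\[
\sum_{d\ge0}\frac{(c_kh)^d}{d!}\,(\mathbb N_{\theta_k}-\delta_\emptyset)^{*d},
\]
where $*$ denotes superposition and $\delta_\emptyset$ is the law of the empty configuration. After multiplication by $\theta_k\sigma(c_k)$, the term $d=0$ averages to zero over $\theta_k$. The terms $1\le d\le K$ average to zero over $c_k$ by \eqref{moments}. As $c_k\le K^2$, the remaining terms have total norm at most
\[
\sum_{d>K}\frac{(2K^2h)^d}{d!}\le\sum_{d>K}\Big(\frac{32e}{300}\Big)^d\le3^{-K}.\qedhere
\]
\end{proof}

\subsection{Lower bounds for a large cumulative hazard}

Let $\log m\le B\le m\log m$ and $x=B/(mL)$, so that $1/m\le x\le1$. For $\mathcal P^+(B)$ we may assume $B\ge m^{1/2}$, by Section \ref{reduce}. With a small constant $\kappa$ and $n=\lfloor B/\ell\rfloor$, where $\ell=3+\log(1+1/\rho)$, choose
\[
\rho=\frac{x}{4\log(e/x)},\quad\epsilon=\frac\kappa n\quad\text{for }\mathcal P(B);
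\qquad
\rho=\frac14,\quad\epsilon=\frac{\kappa x}n\quad\text{for }\mathcal P^+(B).
\]
In the first case $\ell\asymp\log(e/x)$. If $n=0$ there, then $\phi(x)\lesssim m^{-\beta}\lesssim v(\log m)$, and Section \ref{moderate} suffices. So assume $n\ge1$. Then $\Delta\asymp\kappa\phi(x)$ in the first case and $\Delta\asymp\kappa x$ in the second. In both cases,
\[
m\epsilon\rho\lesssim\kappa/L,\qquad n\lesssim e^{2L}.
\]
For the last bound, note that $n\lesssim B/\log m$ if $B<m^{1/2}$, and $n\le B\lesssim(B/\log m)^2$ otherwise. Put $K=\lceil K_0L\rceil$ with $K_0\ge3$. When $\kappa K_0$ is small, Lemma \ref{tv} gives $\|\mathbb P'-\mathbb P\|\lesssim3^{-K_0}$.

Let $T(u)$ be $u-F^\circ$ truncated to $[-H\Delta,H\Delta]$. By \eqref{separate}, truncation changes either mean by $\lesssim\Delta/H$. So there are constants $H$ and $a_1>0$, independent of $K_0$ and $\kappa$, with $E'T(F)-ET(F)\ge a_1\Delta$.

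Take any estimator with worst-case risk $R$ over the class. In the Poisson experiment, apply it to $m$ randomly chosen units from each arm, returning zero if there are too few. Each arm has fewer than $m$ units with probability at most $e^{-m/4}$. The law belongs to the class unless $\mu>1$, which has probability at most $E\mu\le2\kappa$ under either prior. Since $T$ is 1-Lipschitz and bounded by $H\Delta$,
\[
a_1\Delta\le2R+4H\Delta\,(2\kappa+2e^{-m/4})+H\Delta\,\|\mathbb P'-\mathbb P\| .
\]
Choose $K_0$ large and then $\kappa$ small. This gives $R\gtrsim\Delta$ and completes the minimax lower bounds.

For the plug-in estimator, use the same formulas for $\rho$, $n$ and $\epsilon$ with $x=\min(B/m,1)$. The case $n=0$ is handled as before. Take $c_k=1$ and $\theta_k=0$ for all $k$, so that $\mu\le2\kappa$. In every phase 3 we have $y\le4\epsilon\rho\lesssim\kappa/m$ and $w\gtrsim\epsilon\rho^\gamma$. For small $\kappa$, the integral in \eqref{bias} is therefore $\gtrsim\Delta$. Since $\psi\lesssim1$, the bias is $\gtrsim\phi(B/m)$ on $\mathcal P(B)$ and $\gtrsim\min(B/m,1)$ on $\mathcal P^+(B)$. The other terms in its risk follow from the minimax bounds. \qed

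\section{Proof of Theorem 3}

\subsection{Reduction to the post-illness transition}

The lower bound was proved in Section \ref{reduce}. In this appendix, constants depend only on $A$. Let $\Lambda$, $\widehat\Lambda$, $Y$ and $M$ refer to death after illness in arm $z_2$. Put
\[
dF_0=e^{-\Lambda_*(s^-;z_1)-\Lambda_0(s^-;z_2)}d\Lambda_0(s;z_2),\qquad
dF_*=e^{-\Lambda_*(s^-;z_1)-\Lambda_0(s^-;z_2)}d\Lambda_*(s;z_1),
\]
and
\[
O(u)=\int_0^ue^{-\Lambda(u)+\Lambda(s)}dF_*(s),\qquad\widetilde O(u)=\int_0^ue^{-\widehat\Lambda(u)+\widehat\Lambda(s)}dF_*(s).
\]
Then $F_{\haz}(t;z_1,z_2)=F_0(t)+F_*(t)-O(t)$. Integration by parts gives
\begin{equation} \label{parts}
\Big|\int f\,dG\Big|\le2\sup|G|\quad\text{for monotone $f$ with values in $[0,1]$ and $G(0)=0$}.
\end{equation}
By (F1) and \eqref{parts}, the plug-in estimators of $F_0$ and $F_*$ have mean uniform error $\lesssim m^{-1/2}$. By \eqref{parts} again, the plug-in estimator of $O(t)$ differs from $\widetilde O(t)$ by at most $2\sup|\widehat F_*-F_*|$. It remains to show that $E|\widetilde O(t)-O(t)|\lesssim m^{-1/2}$.

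\subsection{Comparison with the risk set}

Let $V(u)=\int_0^ue^{-\widehat\Lambda(u)+\widehat\Lambda(s)}d\overline N_*(s;z_2)$. Let $\Xi(u)$ be the product of $1+1/Y(s)$ over the times $s\le u$ at which an ill unit of arm $z_2$ is censored. Almost surely there are no ties, and
\[
V(u)\le\{Y(u^+)+1\}\,\Xi(u).
\]
This follows by induction over the event times. At an illness, the left side increases by 1 and the right side by $\Xi\ge1$. At a death after illness, the left side is multiplied by $e^{-1/Y}$ and the right side by $Y/(Y+1)\ge e^{-1/Y}$. At a censoring, neither side changes.

The process $\Xi^2$ jumps by at most $3\Xi^2/Y$, with intensity $Y$ times the censoring hazard. The cumulative censoring hazard is at most $\log A$, so Gronwall's inequality gives $E\Xi(t)^2\le A^3$.

By Assumptions \ref{mar} and \ref{before}, $dF_*\le A^2e^A\,m^{-1}dE\overline N_*(\cdot;z_2)$. Let $\zeta=m^{-1}\sup|\overline N_*(\cdot;z_2)-E\overline N_*(\cdot;z_2)|$. Then \eqref{parts} and (F2) give
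\begin{equation} \label{occupancy}
\widetilde O(u^-)\lesssim\frac{Y(u)+1}m\,\Xi(t)+\zeta,\qquad E\zeta^2\le\frac1m .
\end{equation}

\subsection{Estimated counterfactual cumulative incidence}

We have $dO=dF_*-O\,d\Lambda$ and $d\widetilde O=dF_*-\widetilde O(u^-)(1-e^{-1/Y})\,d\overline N_1(u;z_2)$. Solving for the difference, as in Duhamel's equation \citep{abgk}, yields
\begin{align*}
\widetilde O(t)-O(t)&=-\int_0^te^{-\Lambda(t)+\Lambda(u)}\,\widetilde O(u^-)(1-e^{-1/Y})\,dM(u)\\
&\quad+\int_0^te^{-\Lambda(t)+\Lambda(u)}\,\widetilde O(u^-)\{1-Y(1-e^{-1/Y})\}\,d\Lambda(u),
\end{align*}
with the convention $e^{-1/0}=0$. Note that $\int_0^te^{-\Lambda(t)+\Lambda(u)}d\Lambda(u)\le1$, whatever $\Lambda$ is.

The first integrand is predictable, and $1-e^{-1/Y}\le1/Y$. By \eqref{occupancy} and $Y\le m$, the first integral has second moment at most
\[
\sup_uE\Big[\frac{\widetilde O(u^-)^2\,I\{Y(u)>0\}}{Y(u)}\Big]\lesssim\frac{E\Xi(t)^2}m+E\zeta^2\lesssim\frac1m .
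\]
In the second integral, $0\le1-Y(1-e^{-1/Y})\le1/(Y+1)$. Its mean absolute value is therefore at most
\[
\sup_uE\Big\{\frac{\widetilde O(u^-)}{Y(u)+1}\Big\}\lesssim\frac{E\Xi(t)}m+E\zeta\lesssim m^{-1/2}.
\]
This completes the proof. \qed

\end{document}
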